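# Exact Error Asymptotics for Particle Filtering With Unbounded Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The error of the bootstrap particle filter with multinomial resampling is studied for a fixed time, a fixed observation record and bounded likelihoods. Hu, Schön and Ljung bounded its fourth moment by $C/N^2$ for a class of unbounded functions, where $N$ is the number of particles. Under their conditions, and with the standard prediction step, we show that this moment equals $3\sigma^4/N^2+b/N^3+o(N^{-3})$. More generally, for a nonconstant function with an integer number $p\ge3$ of filtering moments we prove a nonuniform Berry–Esseen bound and, under Cramér's condition, a nonuniform Edgeworth expansion with $p-2$ correction terms. These results hold if the filter returns zero when a likelihood threshold test fails. With one further growth or moment condition, they also hold if it redraws the particles or omits the test. When the likelihood times an exponential of the function is bounded, we also obtain the tail of the error with relative accuracy.

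**Index Terms**—Convergence of numerical methods, Edgeworth expansion, moderate deviations, particle filter, state estimation.

## I. INTRODUCTION

Consider a state $x_t$ that is observed through noisy measurements $y_t$,

$$x_{t+1}=f_t(x_t,v_t),\qquad y_t=h_t(x_t,e_t). \tag{1}$$

The particle filter [2] approximates $E(\phi(x_t)\mid y_{1:t})$ by an average over $N$ simulated states. The function $\phi$ of most interest is a coordinate of the state, which is unbounded.

Hu, Schön and Ljung [1, Theorem 6.1] proved that the fourth moment of the error is at most $C/N^2$ when $|\phi|^4$ times the likelihood is bounded. Their filter redraws the particles whenever the average likelihood falls below a threshold. The bound has since been extended to other moments [3] and to unbounded weights [4], and time-uniform bounds are available under Lyapunov conditions [5]. Such results give the order of the error, but neither its actual size nor its distribution.

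Central limit theorems, including versions for unbounded functions, are found in [6], [7]. The finer results that we know of mostly concern bounded functions. They include a Berry–Esseen bound [8], the leading term of the bias [9], moment expansions [10] and the limit of the normalized $L^p$ error [11]. Moderate deviations, also for certain unbounded functions, are known on the logarithmic scale [12]. For one importance sampling step without resampling, the estimate is a ratio of i.i.d. averages and has an Edgeworth expansion [13]; see [14] for recent bias and moment results in that case.

The main contribution of this paper is an expansion of the distribution of the particle filter error, to any order allowed by the moments of $\phi$. The remainder is weighted strongly enough to control moments, and the bound of [1] becomes an asymptotic equality. We also prove a Cramér-type tail formula. To our knowledge, the Edgeworth expansion and the tail formula are new even for bounded functions.

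The proof rests on two mechanisms.

1) The filter is *exactly* a mixture of systems of $N$ independent branching families, conditioned on their total size.
2) Its characteristic function is therefore a finite-dimensional integral of an $N$th power, which can be evaluated by Laplace's method.

The ingredients have a long history. Conditioned branching processes describe populations of fixed size in [15], a gamma variable removes a random normalization in [16], and conditioned sums are treated by Fourier inversion in [17]. Our truncation, smoothing and tilting arguments follow the theory of independent sums [18], [19] and its extension in [20].

Sections II and III introduce the problem and the algorithms. Section IV describes the leading terms, Section V states the results, and Section VI proves them. Section VII concludes.

## II. PROBLEM FORMULATION

The time $t\ge1$ and the observations $y_{1:t}$ are fixed throughout. We ask how the error is distributed, over the randomness of the particles, as $N\to\infty$.

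### A. Dynamic Systems

The state $(X_s)$ is a Markov chain on $\mathbb R^{n_x}$ with initial law $\pi_0$ and transition kernel $K$. The kernel may depend on time, which the notation suppresses, and it need not have a density. The likelihood of $y_s$ is $\rho_s(x)=\rho(y_s\mid x)$. We write $(\mu,g)=\int g\,d\mu$ and $Kg(x)=\int g(x')K(dx'\mid x)$.

### B. Conceptual Solution

Let $\pi_s$ be the law of $X_s$ given $y_{1:s}$. It is determined by

$$z_s=(\pi_{s-1},K\rho_s),\qquad w_s=\rho_s/z_s,\qquad (\pi_s,g)=(\pi_{s-1},K(w_sg)). \tag{2}$$

The quantity to be estimated is $(\pi_t,\phi)$. Define

$$\phi_t=\phi-(\pi_t,\phi),\qquad \phi_{s-1}=K(w_s\phi_s),\quad s=t,\dots,1. \tag{3}$$

By (2), $(\pi_s,\phi_s)=0$ for every $s$.

## III. PARTICLE FILTERS

### A. The Algorithm and Its Modifications

**Algorithm 1: Particle filter with thresholds $\gamma_s>0$**

1) Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$. Perform steps 2–4 for $s=1,\dots,t$.
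2) Draw $\tilde x_s^i\sim K(\cdot\mid x_{s-1}^i)$ independently.
3) Test whether $\hat z_s=N^{-1}\sum_i\rho_s(\tilde x_s^i)\ge\gamma_s$.
4) Draw $x_s^1,\dots,x_s^N$ independently among the $\tilde x_s^i$, with probabilities proportional to $\rho_s(\tilde x_s^i)$.
5) Return $\hat\phi_N=N^{-1}\sum_i\phi(x_t^i)$.

We allow three responses to a failed test.

- **Variant A:** Stop and return zero.
- **Variant B:** Repeat step 2 until the test is passed, as in [1]. The estimate is defined to be zero if this never happens, which is possible when the noises have bounded support.
- **Variant C:** Ignore the test. This is the ordinary bootstrap filter, which stops and returns zero only if all weights vanish.

The variants are coupled so that they agree until a test fails. Let $\Omega_s$ be the event that the first $s$ tests are passed at the first attempt, and let $\Omega=\Omega_t$.

In [1], the kernels in step 2 may also be mixed by a doubly stochastic matrix. We treat the standard choice, the identity matrix.

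### B. Independent Families

Let $\lambda\in\mathbb R^t$ and $\lambda_0=0$. A *family* starts with one particle drawn from $\pi_0$. At time $s$, each particle moves according to $K$ to a point $\tilde x$. It is then replaced by a Poisson number of copies of $\tilde x$, with mean $e^{\lambda_s-\lambda_{s-1}}w_s(\tilde x)$. Different particles act independently.

Let $\tilde{\mathcal X}_s$ and $\mathcal X_s$ be the particles before and after this replacement, counted with multiplicity. Put

$$Z_s=\#\mathcal X_s,\qquad W_s=\sum_{\tilde x\in\tilde{\mathcal X}_s}w_s(\tilde x),\qquad Y=\sum_{x\in\mathcal X_t}\phi_t(x),$$

and write $\bar Z=(Z_1-1,\dots,Z_t-1)$ and $R=1+\sum_sZ_s$. Expectation for a family is denoted by $\mathsf E_\lambda$, with $\mathsf E=\mathsf E_0$. The density of the family law with respect to the law for $\lambda=0$ is

$$\exp\sum_{s=1}^t\left[(\lambda_s-\lambda_{s-1})Z_s-(e^{\lambda_s-\lambda_{s-1}}-1)W_s\right]. \tag{4}$$

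Its derivative in $\lambda_s$ at zero is $\Delta_s=(Z_s-W_s)-(Z_{s+1}-W_{s+1})$, where the second bracket is omitted for $s=t$.

## IV. THE BASIC EXPANSION

Define the normalized error and its distribution function by

$$S_N=\sqrt N\big(\hat\phi_N-(\pi_t,\phi)\big),\qquad F_N(x)=P(S_N\le x).$$

Its leading behavior is described by three numbers,

$$\sigma^2=(\pi_t,\phi_t^2)+\sum_{s=1}^t(\pi_s,w_s\phi_s^2), \tag{5}$$

$$\beta=-\mathsf E(Z_tY),\qquad \kappa=\mathsf EY^3-3\sum_{s=1}^t\mathsf E(Z_sY)\,\mathsf E(\Delta_sY^2). \tag{6}$$

Here $\sigma^2$ is the known asymptotic variance [6], $\beta$ is the bias coefficient (compare [9]), and $\kappa$ measures skewness. With $\Phi$ the standard normal distribution function, we will approximate $F_N$ by

$$G_N(x)=\Phi(x/\sigma)+\Phi'(x/\sigma)\sum_{k=1}^{p-2}N^{-k/2}P_k(x). \tag{7}$$

The $P_k$ are polynomials determined by (21) below. The first is

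$$P_1(x)=-\frac\beta\sigma-\frac{\kappa}{6\sigma^3}\Big(\frac{x^2}{\sigma^2}-1\Big). \tag{8}$$

## V. MAIN RESULT

The first two conditions are taken from [1], without the requirement on $K$ made there.

**H0:** $0<\gamma_s<z_s$ for $s=1,\dots,t$.

**H1:** $\sup_x\rho_s(x)<\infty$ for $s=1,\dots,t$.

For Variant C the thresholds enter only the proof, so H0 just requires $z_s>0$.

**H2:** The function $\phi$ is not $\pi_t$-almost surely constant, and $(\pi_t,|\phi|^p)<\infty$ for an integer $p\ge3$. For Variant B we also require $\sup_x|\phi(x)|^p\rho_t(x)<\infty$. For Variant C we also require $E|\phi(X_t)|^{p'}<\infty$ for some $p'>p$, under the unconditional law of $X_t$.

The extra requirements for Variants B and C are used only on the event that a test fails. Part of the theorem also needs Cramér's condition.

**H3:** $\limsup_{|v|\to\infty}|(\pi_t,e^{iv\phi})|<1$.

If $K$ has a density, as is assumed in [1], then H3 holds for every state coordinate by the Riemann–Lebesgue lemma.

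**Theorem 5.1:** Assume H0–H2. There are real polynomials $P_1,\dots,P_{p-2}$, independent of $N$, the thresholds and the variant, with $P_1$ given by (8), such that the following hold as $N\to\infty$.

i) For $k=1,\dots,p$,
$$ES_N^k=\int x^k\,dG_N(x)+o(N^{-(p-2)/2}).$$

ii) For real $0<r\le p$, we have $E|S_N|^r=\sigma^r\int|x|^r d\Phi(x)+O(N^{-1/2})$. Moreover,
$$\sup_x\,(1+|x|)^p\,|F_N(x)-\Phi(x/\sigma)|=O(N^{-1/2}).$$

iii) If H3 also holds, then
$$\sup_x\,(1+|x|)^p\,|F_N(x)-G_N(x)|=o(N^{-(p-2)/2}).$$

For Variant A, the conditions on $\phi$ in iii) are those of the classical theorem for an i.i.d. sample from $\pi_t$ [18, Ch. VI]. Condition H3 cannot simply be dropped. If $\phi$ is integer valued, $F_N$ is constant on intervals of length $N^{-1/2}$. Then iii) fails, and the uniform rate in ii) is attained.

**Corollary 5.1:** Consider Variant B. If H0 and H1 hold and $|\phi|^4\rho_t$ is bounded, then for some constant $b$,

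$$E\big|\hat\phi_N-(\pi_t,\phi)\big|^4=\frac{3\sigma^4}{N^2}+\frac b{N^3}+o(N^{-3}). \tag{9}$$

This is part i) with $k=p=4$, since the term (8) contributes nothing to even moments. If $\phi$ is $\pi_t$-almost surely constant, the error vanishes on $\Omega$, and the proof of Lemma 6.2 gives (9) with $\sigma=b=0$.

To reach exponentially small probabilities, we use an exponential form of the growth condition in [1].

**H4:** $\sup_xe^{a|\phi(x)|}\rho_t(x)<\infty$ for some $a>0$.

**Theorem 5.2:** Assume H0, H1 and H4, and let $\phi$ not be $\pi_t$-almost surely constant. There are $c_0>0$ and a function $I$, analytic near zero with $I(u)=u^2/(2\sigma^2)+O(|u|^3)$, such that for each variant

$$\frac{P(S_N>x)}{1-\Phi(x/\sigma)}=\exp\Big\{\frac{x^2}{2\sigma^2}-NI\Big(\frac x{\sqrt N}\Big)\Big\}\Big[1+O\Big(\frac{1+x}{\sqrt N}\Big)\Big] \tag{10}$$

uniformly for $0\le x\le c_0\sqrt N$. In particular, the ratio tends to one when $x=o(N^{1/6})$.

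*Example 5.1:* In the scalar model simulated in [1], the noises are Gaussian and $\rho_t(x)\propto\exp\{-(y_t-x^2/20)^2/2\}$. The function $\phi(x)=x$ satisfies H2 for every $p$, as well as H3 and H4. Under H0, the state estimate therefore has expansions of all orders and satisfies (10).

*Example 5.2:* Exponential moments under $\pi_t$ cannot replace H4. Let $t=1$, let $X_1\sim\mathcal N(0,I_2)$ be independent of $X_0$, and let $y_1=X_1[1]+e_1$ with Gaussian noise. Take $\phi(x)=x[2]$, which is standard normal under $\pi_1$.

Given the first coordinates and the resampling counts $n^i$, the estimate is $\mathcal N(0,\sum_i(n^i)^2/N^2)$ on $\Omega$. For large $N$ and some $c>0$, the probability that $\Omega$ occurs and the first $k$ draws all select particle 1 is at least $c(c/N)^k$. Taking $k=\lceil N^{2/3}\rceil$ gives, for each $u>0$,

$$P(\hat\phi_N>u)\ge c(c/N)^k\big(1-\Phi(uN/k)\big)\ge\exp(-C_uN^{2/3}\log N).$$

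This is not exponentially small in $N$, so (10) fails.

## VI. PROOF

The letters $C,c$ denote positive constants that do not depend on $N$ and may change from line to line. We take $N$ large, use the maximum norm for vectors, and write $E[\xi;A]=E[\xi1_A]$. Conditions H0 and H1 are in force.

Besides Hoeffding's inequality, we use two classical results.

*Rosenthal's inequality* [21]: For independent $\xi_i\ge0$ and $p\ge1$,
$$E\Big(\sum\xi_i\Big)^p\le C_p\Big[\sum E\xi_i^p+\Big(\sum E\xi_i\Big)^p\Big].$$

*Esseen's inequality* [18, Ch. V]: Let $\mu$ be a finite positive measure on $\mathbb R$, and let $g$ be real, bounded and integrable with $\int g=\mu(\mathbb R)$. With hats denoting Fourier transforms and $C$ an absolute constant, for every $T>0$,

$$\sup_x\Big|\mu((-\infty,x])-\int_{-\infty}^xg\Big|\le C\int_{-T}^T\frac{|\hat\mu(\theta)-\hat g(\theta)|}{|\theta|}\,d\theta+\frac{C\sup|g|}T. \tag{11}$$

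### A. Auxiliary Lemmas

Run Variant C. Let $\Gamma_1,\dots,\Gamma_t$ be independent gamma variables with shape $N$ and scale one, independent of the particles. Set $L_0=0$ and

$$L_s=L_{s-1}+\log\frac{\Gamma_s}{\sum_iw_s(\tilde x_s^i)}.$$

Let $A_\delta$ be the event that the filter does not stop and $\max_s|L_s|\le\delta$.

**Lemma 6.1:** For bounded measurable complex $g$, real $\eta$ and $\delta>0$,

$$E\Big[\prod_{i=1}^Ng(x_t^i);A_\delta\Big]=\Big(\frac N{2\pi}\Big)^t\int_{|\lambda|\le\delta}\int_{|\omega|\le\pi}\Big(\mathsf E_\lambda\Big[e^{(i\omega-\eta\lambda)\cdot\bar Z}\prod_{x\in\mathcal X_t}g(x)\Big]\Big)^Nd\omega\,d\lambda. \tag{12}$$

*Proof:* The ordering of the resampled particles has no effect on later empirical measures, so only the resampling counts $n^i$ matter. Condition on the past and on the predicted particles at time $s$. Write $w^i=w_s(\tilde x_s^i)$ and $W=\sum_iw^i$.

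If $W>0$, the joint density of the counts and of $\ell=L_s-L_{s-1}$ is, for $\sum_in^i=N$,

$$N!\prod_i\frac{(w^i/W)^{n^i}}{n^i!}\cdot\frac{(We^\ell)^Ne^{-We^\ell}}{(N-1)!}=N\prod_ie^{-e^\ell w^i}\frac{(e^\ell w^i)^{n^i}}{n^i!}.$$

If $W=0$, the filter stops and the right side vanishes. The right side is $N$ times the probability of independent Poisson counts.

Multiply these identities over $s$, and change variables from the increments to $\lambda=(L_1,\dots,L_t)$. The Jacobian is one. On the event that the filter does not stop, the joint law of $L$ and the particles is thus $N^td\lambda$ times the law of $N$ independent families with parameter $\lambda$, restricted to $\{\sum_j\bar Z^j=0\}$.

The indicator of that event equals
$$(2\pi)^{-t}\int_{|\omega|\le\pi}\exp\Big\{(i\omega-\eta\lambda)\cdot\sum_j\bar Z^j\Big\}d\omega.$$
Independence of the families now gives (12). Fubini's theorem is justified by Lemma 6.4 b) below. ∎

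**Lemma 6.2:** For each $\delta>0$, $P(\Omega^c)+P(A_\delta^c)\le Ce^{-cN}$. Under H2, also $E[|S_N|^p;\Omega^c]\le Ce^{-cN}$.

*Proof:* Say that a quantity converges exponentially if, for each tolerance, the probability that it is undefined or misses its limit by more than that tolerance is at most $Ce^{-cN}$.

Suppose that $N^{-1}\sum_ig(x_{s-1}^i)$ converges exponentially to $(\pi_{s-1},g)$ for all bounded $g$. This holds for $s=1$ by Hoeffding's inequality. Applied conditionally to step 2, that inequality shows that $N^{-1}\sum_i(\rho_sg)(\tilde x_s^i)$ converges exponentially to $z_s(\pi_s,g)$. Taking ratios and applying it to step 4 completes the induction. Hence $\hat z_s\to z_s$ exponentially. Since also $\Gamma_s/N\to1$ exponentially, the first claim follows.

For the second claim it suffices to bound $E[|\hat\phi_N|^p;\Omega^c]$. For Variant A this is zero.

For Variant B, condition on everything preceding the last resampling, which determines $\Omega$. If that resampling takes place, the conditional mean of $|\hat\phi_N|^p$ is at most $\sup(|\phi|^p\rho_t)/\gamma_t$. Otherwise the estimate is zero.

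For Variant C, no particle has more than $N$ copies, so iteration gives $E|\hat\phi_N|^{p'}\le N^tE|\phi(X_t)|^{p'}$. Hölder's inequality finishes the proof. ∎

**Lemma 6.3:** For $g\ge0$, with $C$ independent of $g$,

$$E\Big[\Big(\sum_ig(x_t^i)\Big)^p;\Omega\Big]\le C\big[N(\pi_t,g^p)+N^p(\pi_t,g)^p\big].$$

*Proof:* On $\Omega_s$ the resampling probabilities are at most $\rho_s(\tilde x_s^i)/(N\gamma_s)$. By (2) and induction, $E[\sum_ig(x_s^i);\Omega_s]\le CN(\pi_s,g)$.

Apply Rosenthal's inequality conditionally, first to step 4 and then to step 2. Since $w_s$ is bounded,

$$E\Big[\Big(\sum_ig(x_s^i)\Big)^p;\Omega_s\Big]\le CN(\pi_s,g^p)+CE\Big[\Big(\sum_iK(w_sg)(x_{s-1}^i)\Big)^p;\Omega_{s-1}\Big].$$

Jensen's inequality gives $(K(w_sg))^p\le CK(w_sg^p)$. The claim follows by induction from (2), the case of time zero being Rosenthal's inequality. ∎

**Lemma 6.4:** A family has the following properties.

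a) $\mathsf E_\lambda\sum_{x\in\mathcal X_s}g(x)=e^{\lambda_s}(\pi_s,g)$. In particular $\mathsf E_\lambda Z_s=e^{\lambda_s}$. Under H2, $\mathsf E_\lambda Y=0$ and $\mathsf EY^2=\sigma^2$.

b) For every $d>0$, $\mathsf Ee^{dR}<\infty$, and $\mathsf E[e^{dR}\sum_{x\in\mathcal X_t}g(x)]\le C_d(\pi_t,g)$ for all $g\ge0$. Under H4, $\mathsf Ee^{dR+a|Y|}<\infty$.

c) Under H2, the covariance matrix of $(\bar Z,Y)$ is positive definite. Also $|\mathsf Ee^{i\omega\cdot\bar Z}|<1$ for $0<|\omega|\le\pi$, and for all real $\omega,v$,

$$|\mathsf Ee^{i\omega\cdot\bar Z+ivY}|\le1-c+c\,|(\pi_t,e^{iv\phi})|. \tag{13}$$

*Proof:* a) The mean follows by iterating (2). For $\lambda=0$, the sums $Y_s=\sum_{x\in\mathcal X_s}\phi_s(x)$ form a martingale. A particle $x\in\mathcal X_{s-1}$ contributes to $Y_s$ a term with mean $\phi_{s-1}(x)$ and second moment $K((w_s+w_s^2)\phi_s^2)(x)$. Therefore
$$\mathsf EY_s^2-\mathsf EY_{s-1}^2=(\pi_s,(1+w_s)\phi_s^2)-(\pi_{s-1},\phi_{s-1}^2).$$
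All terms are finite by H1 and Jensen's inequality, and summation gives (5).

b) For a particle at $x$ at time $s$, let $D$ be its total number of descendants in $\mathcal X_{s+1},\dots,\mathcal X_t$. Let $U_s(x)$ be the mean of $e^{dD}$. Let $V_s(x)$ be the mean of $e^{dD}$ times the sum of $g$ over its descendants at time $t$. Then $U_t=1$, $V_t=g$, and the Poisson generating function gives

$$U_{s-1}=K\big(e^{w_s(e^dU_s-1)}\big),\qquad V_{s-1}=K\big(e^dw_sV_s\,e^{w_s(e^dU_s-1)}\big).$$

Thus each $U_s$ is bounded and $V_{s-1}\le C_dK(w_sV_s)$. With (2), this proves the first two claims. For the third, start the recursion from $U_t=e^{a|\phi_t|}$. By H4, $U_{t-1}$ is again bounded.

c) A Poisson variable with mean $w_s$ equals one with probability at least $cw_s$, and zero with probability at least $c$. Hence each of the $t+1$ vectors $(1,\dots,1,0,\dots,0)$ is a value of $(Z_1,\dots,Z_t)$ with positive probability. This proves the claim about $\mathsf Ee^{i\omega\cdot\bar Z}$.

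For the $t$ vectors ending in zero we have $Y=0$. So if $\omega\cdot\bar Z+vY=0$ almost surely, then $\omega=0$, and $v=0$ because $\sigma^2>0$.

Finally, by (2), the probability that all $Z_s=1$ and the last particle lies in a set $B$ is at least $c\pi_t(B)$. This gives (13). ∎

### B. Proof of Theorem 5.1

Put

$$\varepsilon_N=N^{-(p-1)/2}+N\Big(\pi_t,\min\big\{|\phi_t/\sqrt N|^p,\;|\phi_t/\sqrt N|^{p+1}\big\}\Big).$$

By dominated convergence, $\varepsilon_N=o(N^{-(p-2)/2})$.

*Truncation:* Call a particle $x$ at time $t$ *large* if $|\phi_t(x)|>\sqrt N$, and let $\phi^N=\phi_t1_{\{|\phi_t|\le\sqrt N\}}$. Define
$$S_N'=1_\Omega\,N^{-1/2}\sum_i\phi^N(x_t^i),$$
so that $|S_N'|\le N$. Let $\Omega'$ be the event that $\Omega$ occurs and no particle is large. We expand both

$$\psi_1(\theta)=Ee^{i\theta S_N'}\quad\text{and}\quad\psi_0(\theta)=E[e^{i\theta S_N'};\Omega'].$$

For a family, let $Y_N=\sum_{x\in\mathcal X_t}\phi^N(x)$. Let $J=1$ when treating $\psi_1$. When treating $\psi_0$, let $J$ indicate that the family has no large particle. For $\zeta=(\lambda,\omega,v)$ define

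$$\chi(\zeta)=\mathsf E_\lambda e^{(i\omega-\eta\lambda)\cdot\bar Z+ivY},\qquad\chi_N(\zeta)=\mathsf E_\lambda\big[e^{(i\omega-\eta\lambda)\cdot\bar Z+ivY_N}J\big].$$

Lemmas 6.1 and 6.2 give, for any fixed $\delta_1>0$ and $j=0,1$,

$$\psi_j(\theta)=\Big(\frac N{2\pi}\Big)^t\int_{|\lambda|\le\delta_1}\int_{|\omega|\le\pi}\chi_N(\lambda,\omega,\theta/\sqrt N)^Nd\omega\,d\lambda+O(e^{-cN}). \tag{14}$$

The error is uniform in $\theta$. Since the truncated sums are bounded by $N$, the same is true after any fixed number of differentiations in $\theta$.

*Local Expansion:* Write $\chi$ and $\chi_N$ as expectations under $\mathsf E$ by means of (4). Since $W_s\le CR$, each derivative in $(\lambda,\omega)$ of the resulting exponential factor is bounded by $Ce^{CR}$, for $|\lambda|\le1$ and real $\omega$.

Use Lemma 6.4 b) and $|Y|^k\le R^{k}\sum_{x\in\mathcal X_t}|\phi_t(x)|^k$, together with the analogous bound for $Y_N$. It follows that $\chi$ is $C^p$, that $\chi_N$ is smooth, and that derivatives $\partial^k$ of total order $k$ satisfy

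$$|\partial^k\chi_N|\le Cm_k,\qquad m_k=(\pi_t,(1+|\phi^N|)^k). \tag{15}$$

Here $m_k\le C$ for $k\le p$, and $m_k\le C\varepsilon_NN^{k/2-1}$ for $k>p$.

For $0\le l\le p$, the difference $|Y^l-Y_N^lJ|$ is at most $2R^l$ times the sum of $|\phi_t|^l$ over the large particles. Lemma 6.4 b) therefore gives

$$|\partial^k\chi_N(0)-\partial^k\chi(0)|\le C\varepsilon_NN^{k/2-1},\qquad0\le k\le p, \tag{16}$$

where the right side tends to zero. Similarly, $\chi_N\to\chi$ uniformly over $|\lambda|\le1$ and all real $\omega,v$. On a fixed neighborhood of zero, both functions thus stay within $1/2$ of one, and their logarithms are defined.

Estimates (15) and (16) remain valid there for the logarithms. For (15), use the chain rule and $m_l\le m_k^{l/k}$ for $l\le k$. For (16), note that a derivative of the logarithm is a locally Lipschitz function of the derivatives of at most the same order.

Write the Taylor polynomial of $\log\chi$ of degree $p$ as $-q+\sum_{k=3}^pc_k$, with $c_k$ homogeneous of degree $k$. By Lemma 6.4 a) there is no linear term, and

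$$q(\zeta)=-(i\omega-\eta\lambda)\cdot\lambda-\tfrac12\mathsf E\big((i\omega-\eta\lambda)\cdot\bar Z+ivY\big)^2.$$

Consequently,
$$\operatorname{Re}q=\eta\,\lambda\cdot\lambda-\tfrac12\eta^2\mathsf E(\lambda\cdot\bar Z)^2+\tfrac12\mathsf E(\omega\cdot\bar Z+vY)^2.$$
Fix a small $\eta>0$. By Lemma 6.4 c), $\operatorname{Re}q(\zeta)\ge2c_*|\zeta|^2$ for some $c_*>0$. The parameter $\eta$ was introduced to produce this decay in $\lambda$.

Let $H(\tau,u)=\sum_{k=3}^p\tau^{k-2}c_k(u)$, and define $r_N$ by

$$N\log\chi_N(u/\sqrt N)=-q(u)+H(N^{-1/2},u)+r_N(u),\qquad|u|\le\delta\sqrt N.$$

By (16), the derivatives of $r_N$ of order at most $p$ are $O(\varepsilon_N)$ at zero. By (15), those of each higher order are $O(\varepsilon_N)$ throughout. Taylor's formula gives, for each $k\ge0$,

$$|\partial^kr_N(u)|\le C\varepsilon_N(1+|u|)^{p+1}. \tag{17}$$

Expanding only to second order, and using $m_3\le C$, gives
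$$|H(N^{-1/2},u)+r_N(u)|\le C\varepsilon_N(1+|u|)^2+C|u|^3/\sqrt N.$$
We may therefore fix $\delta$ so small that this quantity, and also $|H(\tau,u)|$ for $0\le\tau\le N^{-1/2}$, are at most $1+c_*|u|^2$.

Now write
$$e^{-q+H+r_N}-e^{-q+H}=r_N\int_0^1e^{-q+H+sr_N}ds,$$
and expand $e^{H(\tau,u)}$ in $\tau$ to order $p-2$ with integral remainder. Its Taylor coefficients $B_k(u)$ are polynomials, with $B_0=1$. After multiplication by $e^{-q}$ where needed, every exponential in the two remainders has modulus at most $e^{1-c_*|u|^2}$. Differentiation in $u$ adds only factors of polynomial growth, uniformly in $N$. By (17), for each $l\ge0$ and $|u|\le\delta\sqrt N$,

$$\Big|\partial^l\Big[\chi_N(u/\sqrt N)^N-e^{-q(u)}\sum_{k=0}^{p-2}N^{-k/2}B_k(u)\Big]\Big|\le C\varepsilon_Ne^{-c|u|^2}. \tag{18}$$

*Remaining Frequencies:* Since $\phi$ is nonconstant, we may decrease $\delta$ so that $|(\pi_t,e^{iv\phi})|<1$ for $0<|v|\le\delta$. By Lemma 6.4 c) and compactness, $|\chi(0,\omega,v)|$ is bounded away from one on
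$$\{\delta\le|\omega|\le\pi,\ |v|\le\delta\}.$$
Under H3 we have $\sup_{|v|\ge\delta}|(\pi_t,e^{iv\phi})|<1$, so (13) gives the same conclusion on $\{|v|\ge\delta\}$.

Furthermore, $|\chi_N(\lambda,\omega,v)-\chi(0,\omega,v)|\le C|\lambda|+o(1)$ uniformly. Fix $\delta_1\le\delta$ so small that $|\chi_N|\le1-c$ on these sets whenever $|\lambda|\le\delta_1$.

By (15), each $\theta$-derivative of $\chi_N(\lambda,\omega,\theta/\sqrt N)$ is bounded. These sets therefore contribute $O(e^{-cN})$ to (14) and to each of its derivatives. In particular, under H3,

$$|\psi_1^{(l)}(\theta)|\le Ce^{-cN},\qquad|\theta|\ge\delta\sqrt N. \tag{19}$$

*Integration:* Substitute $\lambda=\alpha/\sqrt N$ and $\omega=\xi/\sqrt N$ in (14), which cancels the factor $N^t$. Insert (18) and extend the Gaussian integrals to $\mathbb R^{2t}$, at an exponentially small cost. For $j=0,1$ and every $l\ge0$,

$$|\psi_j^{(l)}(\theta)-\Psi_N^{(l)}(\theta)|\le C\varepsilon_Ne^{-c\theta^2},\qquad|\theta|\le\delta\sqrt N, \tag{20}$$

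where

$$\Psi_N(\theta)=\sum_{k=0}^{p-2}\frac{N^{-k/2}}{(2\pi)^t}\iint(B_ke^{-q})(\alpha,\xi,\theta)\,d\xi\,d\alpha. \tag{21}$$

The integrands depend on $\eta$ only through $\xi+i\eta\alpha$. Shifting the contour of the inner integral, we may therefore evaluate the iterated integral with $\eta=0$. Then $e^{-q}=e^{i\alpha\cdot\xi}g(\xi,\theta)$, where
$$g(\xi,\theta)=e^{-\mathsf EX^2/2},\qquad X=\xi\cdot\bar Z+\theta Y.$$
For a multi-index $\nu$ and a polynomial $Q(\xi,\theta)$, Fourier inversion gives

$$(2\pi)^{-t}\int\!\!\int\alpha^\nu Q\,g\,e^{i\alpha\cdot\xi}\,d\xi\,d\alpha=(i\partial_\xi)^\nu(Qg)\big|_{\xi=0}. \tag{22}$$

Hence $\Psi_N(\theta)=e^{-\sigma^2\theta^2/2}\sum_kN^{-k/2}p_k(\theta)$, with polynomials $p_k$ and $p_0=1$.

We have $\psi_1(0)=1$ and $\psi_1(-\theta)=\overline{\psi_1(\theta)}$. Comparing powers of $N$ in (20) shows that $p_k(0)=0$ for $k\ge1$ and that $p_k(-\theta)=\overline{p_k(\theta)}$. Thus $\Psi_N$ is the Fourier transform of $dG_N$, where $G_N$ has the form (7) with real polynomials $P_k$.

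*The First Polynomial:* With $\eta=0$, the first three cumulants and Lemma 6.4 a) give

$$B_1=c_3=\frac i2\sum_s\xi_s\alpha_s^2-\frac12\sum_s\alpha_s\,\partial_{\lambda_s}\mathrm{Var}_\lambda(X)\big|_{\lambda=0}-\frac i6\mathsf EX^3.$$

At $\xi=0$ we have $\partial_{\xi_s}g=-\theta\,\mathsf E(Z_sY)g$. At $\lambda=0$ we have $\partial_{\lambda_s}\mathsf E_\lambda Y^2=\mathsf E(\Delta_sY^2)$. Formula (22) yields

$$p_1(\theta)=i\theta\sum_s(1-\partial_{\lambda_s})\mathsf E_\lambda(Z_sY)\big|_{\lambda=0}+\frac{(i\theta)^3}6\kappa.$$

Conditioning on $\tilde{\mathcal X}_s$ and using $(\pi_s,\phi_s)=0$, we find
$$\mathsf E_\lambda(Z_sY)=e^{\lambda_t+\lambda_s-2\lambda_{s-1}}\,\mathsf E_\lambda\Big[W_s\sum_{\tilde x\in\tilde{\mathcal X}_s}(w_s\phi_s)(\tilde x)\Big].$$
The last expectation depends only on $\lambda_1,\dots,\lambda_{s-1}$. In the sum defining $p_1$, the terms with $s<t$ therefore vanish, and the term $s=t$ equals $\beta$. This proves (8).

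*Inversion:* Fix an even integer $m>p$, and let $F_N^*$ be the distribution function of $S_N'$. We compare the positive measure $(1+x^m)\,dF_N^*$ with $(1+x^m)\,dG_N$. Their Fourier transforms differ by
$$D=(\psi_1-\Psi_N)+(-1)^{m/2}(\psi_1-\Psi_N)^{(m)}.$$

Add $D(0)\,d\Phi$ to the second measure so that the masses agree. Its density is bounded uniformly in $N$. By (20) with $l\le m+1$, we have $D(0)=O(\varepsilon_N)$ and
$$\int_{|\theta|\le\delta\sqrt N}\frac{|D(\theta)-D(0)e^{-\theta^2/2}|}{|\theta|}\,d\theta\le C\varepsilon_N.$$

Apply (11) with $T=\delta\sqrt N$. Under H3, use (19) and take $T=N^p$ instead. For every interval $B$ we obtain
$$\Big|\int_B(1+x^m)\,d(F_N^*-G_N)\Big|\le Ce_N,$$
where $e_N=N^{-1/2}$ in general and $e_N=\varepsilon_N$ under H3.

The function $(1+x^m)^{-1}$ is monotone on each half-line, and $d(F_N^*-G_N)$ has total mass zero. Integrate by parts over $(x,\infty)$ if $x\ge0$, and over $(-\infty,x]$ if $x<0$. This gives

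$$|F_N^*(x)-G_N(x)|\le\frac{Ce_N}{1+x^m}. \tag{23}$$

All assertions of the theorem now hold for $S_N'$. Part i) is (20) at $\theta=0$. The uniform bounds in ii) and iii) follow from (23) and (7). The absolute moments follow by integrating (23) against $r|x|^{r-1}$.

*Removal of the Truncation:* The functions $\psi_0$ and $\psi_1$ have the same expansion (20). Subtracting their derivatives of orders $0$ and $m$ at zero gives

$$E[1+|S_N'|^m;(\Omega')^c]\le C\varepsilon_N.$$

Apply Lemma 6.3 to $g=N^{-1/2}|\phi_t-\phi^N|$. Since $g\le g^p$ and $N(\pi_t,g^p)\le\varepsilon_N$, we get $E[|S_N-S_N'|^p;\Omega]\le C\varepsilon_N$. Together with Lemma 6.2, this yields

$$E[1+|S_N|^p+|S_N'|^p;(\Omega')^c]\le C\varepsilon_N.$$

On $\Omega'$ we have $S_N=S_N'$. Hence $|Eh(S_N)-Eh(S_N')|\le C\varepsilon_N$ uniformly over measurable $h$ with $|h(x)|\le(1+|x|)^p$. Taking $h$ to be a power or a weighted tail indicator transfers i)–iii) to $S_N$. ∎

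### C. Proof of Theorem 5.2

Condition H4 gives $\phi$ moments of all orders under $\pi_t$, so the preceding proof applies to Variant A. Keep $\eta$ and $\delta_1$ from that proof. For Variant C, let
$$T_N=\sum_i\phi_t(x_t^i),\qquad M_N(v)=E[e^{vT_N};A_{\delta_1}].$$

Write $u=(\lambda,\omega)$. By Lemma 6.4 b), $\chi(u,-iv)$ is analytic near $v=0$ and near every real point $u$ of the domain of integration. Monotone and dominated convergence extend (12) to $g=e^{v\phi_t}$ for small complex $v$. Thus
$$M_N(v)=(N/2\pi)^t\int\chi(u,-iv)^Ndu.$$

*Saddle Point:* The Hessian of $\log\chi$ in $u$ at the origin is invertible, because its real part is negative definite. The implicit function theorem gives an analytic critical point $u(v)$ with $u(0)=0$. Set $\Lambda(v)=\log\chi(u(v),-iv)$. For real $h$ in a small fixed cube $\mathcal Q$ centered at zero, and for small $v$,

$$\log\chi(u(v)+h,-iv)=\Lambda(v)-q_v(h)+O(|h|^3).$$

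Here $q_v$ is quadratic with $\operatorname{Re}q_v(h)\ge c|h|^2$. We choose $\mathcal Q$ so small that the remainder is at most half of this lower bound.

On the boundary of $\mathcal Q$, and outside $\mathcal Q$ in the domain of integration, $|\chi(u,0)|$ is bounded away from one by Section VI-B. By continuity there is $c_1>0$ such that, for small $v$, we have $|\chi(\cdot,-iv)|\le e^{-c_1}$ within distance $|u(v)|$ of that set. We may also require $|\Lambda(v)|\le c_1/2$.

Discard the exterior of $\mathcal Q$, and shift $\mathcal Q$ to $u(v)+\mathcal Q$ one coordinate at a time by Cauchy's theorem. The exterior and the connecting pieces contribute $O(N^te^{-c_1N})$. Rescaling $h$ by $\sqrt N$ now gives, uniformly in a complex disc about zero,

$$M_N(v)=e^{N\Lambda(v)}\big[\vartheta(v)+O(N^{-1/2})\big],\qquad\vartheta(v)=(2\pi)^{-t}\int_{\mathbb R^{2t}}e^{-q_v(h)}dh. \tag{24}$$

The function $\vartheta$ is analytic, and $\Lambda(0)=\Lambda'(0)=0$. Taking $v=i\theta/\sqrt N$ and comparing with Theorem 5.1 gives $\vartheta(0)=1$ and $\Lambda''(0)=\sigma^2$.

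On a smaller disc, $M_Ne^{-N\Lambda}$ stays within $1/2$ of one, and it is uniformly Lipschitz by Cauchy's estimate. Since $M_N$ is positive on the real axis, $\Lambda$ is real there.

*Tilting:* Put $r=x/\sqrt N\in[0,c_0]$. For small $c_0$, the equation $\Lambda'(v)=r$ has a solution $v=r/\sigma^2+O(r^2)\ge0$. Define $I(r)=vr-\Lambda(v)$, which has the stated form.

Let $P_v$ have density $1_{A_{\delta_1}}e^{vT_N}/M_N(v)$. By (24), the characteristic function of $V=(T_N-Nr)/\sqrt N$ under $P_v$ is
$$\exp\Big\{-\tfrac12\Lambda''(v)\theta^2+O\big(|\theta|^3/\sqrt N\big)\Big\}\Big[1+O\big(|\theta|/\sqrt N\big)\Big],\qquad|\theta|\le c\sqrt N.$$
By (11), the distribution function of $V$ is uniformly within $O(N^{-1/2})$ of that of $\mathcal N(0,\Lambda''(v))$.

Let $\mathcal M(s)=e^{s^2/2}(1-\Phi(s))$. The function $e^{-v\sqrt Ns}1_{\{s>0\}}$ has total variation at most two. Therefore

$$\begin{aligned}P(T_N>Nr,\,A_{\delta_1})&=M_N(v)e^{-Nvr}\,E_v\big[e^{-v\sqrt NV};V>0\big]\\&=e^{-NI(r)}\big[1+O(r+N^{-1/2})\big]\Big[\mathcal M\big(v\sqrt{N\Lambda''(v)}\big)+O(N^{-1/2})\Big].\end{aligned}$$

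The argument of $\mathcal M$ is $(x/\sigma)(1+O(r))$. For $s\ge0$ we have $\mathcal M(s)\ge c/(1+s)$ and $|s\mathcal M'(s)|\le C\mathcal M(s)$. The last display thus equals
$$e^{-NI(r)}\mathcal M(x/\sigma)\big[1+O((1+x)/\sqrt N)\big].$$

For every variant, $P(S_N>x)$ differs from this probability by at most $P(\Omega^c)+P(A_{\delta_1}^c)\le Ce^{-c_2N}$. Decrease $c_0$ so that $I\le c_2/2$ on $[0,c_0]$. The difference is then absorbed in the relative error, and (10) follows. ∎

## VII. CONCLUSION

For the standard prediction step, the fourth-moment bound of [1] has been sharpened to an asymptotic equality with a second-order term, under the same conditions. The distribution of the error has a nonuniform Edgeworth expansion under moment and Cramér conditions. An exponential relation between $\phi$ and the likelihood gives the tail with relative accuracy, and Example 5.2 shows that light tails under the filtering law are not enough for this.

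The results require bounded likelihoods and multinomial resampling at every step. No uniformity in time or in the observations is claimed.
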